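# The Complexity of Identifying the $m$ Best Arms, Uniformly in the Number of Arms and the Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaufmann, Cappé and Garivier (2016) gave a Kullback-Leibler lower bound on the number of draws needed to identify the $m$ best of $K$ arms with risk $\delta$. Later work determined the leading constant when the model is fixed and $\delta\to0$. It also exhibited terms that are logarithmic in $m$ and $K-m$, but only up to multiplicative constants. We determine the leading constant when $K$, $m$ and $\delta$ vary together, for one-parameter exponential families with means in a compact interval. The complexity is $1-\delta$ times the value of an explicit convex program, in which the number of arms enters only through constraints on single arms. We prove a non-asymptotic local minimax lower bound, and we match it on all models with one algorithm, up to a factor arbitrarily close to one and a remainder free of $\delta$. For $m$ Gaussian arms at each of two levels, the complexity changes regime at $\delta=1/m$.

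## 1 Introduction

A bandit model $\nu=(\nu_1,\dots,\nu_K)$ consists of $K$ distributions with means $\mu_1,\dots,\mu_K$. A strategy, possibly randomized, draws arms sequentially, stops after $\tau$ draws and recommends a set $\hat S$ of $m$ arms, where $1\le m<K$. In the analysis we number the arms so that
$$\mu_1\ge\dots\ge\mu_m>\mu_{m+1}\ge\dots\ge\mu_K .$$
The strategy does not know this numbering. It is *$\delta$-PAC* on a class if, in every model of the class, it stops almost surely and returns the $m$ best arms with probability at least $1-\delta$. Throughout, $0<\delta\le1/2$ and $L=\log(1/\delta)$. We write $\bar T(\nu)$ for the average of $\mathbb E[\tau]$ over the $K!$ relabelings of $\nu$. For a strategy that treats labels symmetrically, $\bar T(\nu)=\mathbb E_\nu[\tau]$.

Arms $a\le m$ are *good* and the others are *bad*. A good arm and a bad arm are *opposite*. The *depth* and the *gap* of an arm are
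$$q_a=m+1-a,\quad \Delta_a=\mu_a-\mu_{m+1}\quad(a\le m),\qquad q_a=a-m,\quad\Delta_a=\mu_m-\mu_a\quad(a>m).$$
We set $\Delta=\mu_m-\mu_{m+1}$ and $H(\mu)=\sum_a\Delta_a^{-2}$.

Our main results concern *exponential bandit models*. The arms belong to a canonical one-parameter exponential family, such as the Bernoulli, Poisson or fixed-variance Gaussian family. Their means lie in a known compact interval $I$, interior to the range of means. Let $d(x,y)$ be the Kullback-Leibler divergence between the laws of means $x$ and $y$, and let
$$G(x,y;n,n')=\min_{y\le z\le x}\{n\,d(x,z)+n'd(y,z)\}\quad\text{if }x>y,$$
with $G=0$ otherwise. We define $C(\mu,L)$ as the minimum of $\sum_an_a$ over $n\in[0,\infty)^K$ subject to
$$n_a\,d(\mu_a,\mu_b)\ge L+\log q_b\qquad\text{for every arm $a$ and every $b$ opposite to $a$},\tag{1}$$
$$G(\mu_a,\mu_b;n_a,n_b)\ge L\qquad\text{for all }a\le m<b.\tag{2}$$
We show that $(1-\delta)C(\mu,L)$ is the complexity of the problem to first order. Errors are measured by
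$$R(\mu)=H(\mu)\log\log\big(e^e|I|/\Delta\big)\ \ge H(\mu).$$

Constraint (2) is classical: it excludes a crossing of two opposite arms. Constraint (1) says that arm $a$ is drawn so often that none of the $q_b$ nearest opposite arms is likely to pass for it. Although there are $m(K-m)$ pairs, (2) needs no correction for multiplicity.

For example, take $K=2m$ Gaussian arms of unit variance, with $m$ arms at each of two levels. By convexity and symmetry all $n_a$ may be taken equal, which gives
$$C(\mu,L)=\frac{2K}{\Delta^2}\Big(L+\max\{L,\log m\}\Big).\tag{3}$$
Here the bound of Kaufmann et al. (2016) is at most $2KL/\Delta^2$, and the small-risk theory gives $4KL/\Delta^2$. The latter value remains correct up to $m=1/\delta$. Beyond that point it is too small, by an unbounded factor.

### 1.1 Related Works

Theorem 4 of Kaufmann et al. (2016) states that, under a continuity assumption and for $\delta\le0.15$,
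$$\mathbb E_\nu[\tau]\ge\Big[\sum_{a\le m}\frac1{\mathrm{KL}(\nu_a,\nu_{m+1})}+\sum_{a>m}\frac1{\mathrm{KL}(\nu_a,\nu_m)}\Big]\log\frac1{2.4\delta}.\tag{4}$$
For $m=1$, Garivier and Kaufmann (2016) replaced the bracket by a characteristic time $T^*(\mu)$ and attained it as $\delta\to0$ in a fixed model. This theory extends to $m>1$ (Degenne et al., 2019; see also You et al., 2023). The quantity $T^*(\mu)L$ is the value of our program under (2) alone.

Simchowitz et al. (2017) and Chen et al. (2017) showed that this limit misses important terms. After averaging over relabelings, they obtained lower bounds of the form (1) up to multiplicative constants. The algorithm of Chen et al. matches these bounds up to constants and doubly logarithmic factors. These two papers are the closest to ours, and the shape of (1) is due to them. For $m=1$ and Gaussian arms, the dependence on the gaps is now known up to constants, following the resolution of the gap-entropy conjecture (Aronow et al., 2026; see also Yao et al., 2026).

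Sharp constants with many arms are available when each arm follows one of two *known* laws. Examples are sparse recovery (Malloy and Nowak, 2014) and noisy threshold computation (Gu et al., 2025). In those problems there is no separating level to learn, and no arm can have an intermediate mean, so (2) plays no role.

We borrow several techniques:

- The symmetry argument in Section 2 extends one used by Chen et al. (2017) for identical Gaussian arms.
- Our confidence intervals rely on peeling, as in Garivier and Cappé (2011).
- Our auxiliary draws include the two arms selected by LUCB (Kalyanakrishnan et al., 2012).
- Interleaving copies of an algorithm to control its expected duration follows Chen and Li (2015).
- Giving up at random to gain a factor $1-\delta$ is familiar from variable-length coding (Polyanskiy et al., 2011).

### 1.2 Content of the Paper

Section 2 strengthens (4) for the average $\bar T$ in general classes of distributions (Theorem 2). It then derives the lower bound $(1-\delta)C(\mu,L)$ for exponential models (Theorem 4). Section 3 presents the matching algorithm (Theorem 8), which is our main contribution. Its stopping rule avoids a union bound over all pairs, and its sampling rule meets (1) without losing a constant factor. Section 4 compares the resulting complexity with earlier ones and shows that the lower bound must be stated locally. Technical proofs are in the appendices.

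The letters $c,c_0,c_1,\dots$ denote positive constants that depend only on the family and on $I$, and $c$ may change from line to line. The accuracy parameter $\varepsilon$ lies in $(0,\varepsilon_0]$, where $\varepsilon_0$ is a sufficiently small constant of the same kind.

## 2 Lower Bounds in the Fixed-Confidence Setting

Let $N_a$ be the number of draws of arm $a$, and let $\mathrm{kl}$ be the binary relative entropy.

**Lemma 1** (Kaufmann et al., 2016, Lemma 1). *Let $\nu,\nu'$ be models such that $\nu_a$ and $\nu_a'$ are mutually absolutely continuous for every $a$. If $\tau$ is almost surely finite and the event $\mathcal E$ is determined at time $\tau$, then*
$$\sum_a\mathbb E_\nu[N_a]\,\mathrm{KL}(\nu_a,\nu_a')\ge\mathrm{kl}\big(\mathbb P_\nu(\mathcal E),\mathbb P_{\nu'}(\mathcal E)\big).$$

Randomized strategies are covered by conditioning on the seed and using the convexity of $\mathrm{kl}$.

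In this section we precede the strategy by a uniformly random relabeling. The resulting strategy is symmetric and still $\delta$-PAC. Its expected counts $n_a=\mathbb E_\nu[N_a]$ sum to $\bar T(\nu)$, which we may assume finite.

### 2.1 A Generic Lower Bound

Let $\mathcal P$ be a set of distributions with finite means, such that the divergence between any two distinct members is positive and finite. Consider the class of all models in $\mathcal P^K$ with a unique set of $m$ best arms.

**Theorem 2.** *Let $\nu$ belong to this class, and assume that*
$$\inf_{\xi\in\mathcal P:\ \mathrm{mean}(\xi)<\mu_m}\mathrm{KL}(\nu_m,\xi)=\inf_{\xi\in\mathcal P:\ \mathrm{mean}(\xi)>\mu_{m+1}}\mathrm{KL}(\nu_{m+1},\xi)=0 .$$
*Let $k_b$ be the number of arms with law $\nu_b$. For every $\delta$-PAC strategy and all opposite arms $a,b$,*
$$n_a\,\mathrm{KL}(\nu_a,\nu_b)\ge\mathrm{kl}(1-\delta,\delta/k_b).\tag{5}$$
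*Consequently,*
$$\bar T(\nu)\ge\sum_a\ \max_{b\text{ opposite to }a}\frac{\mathrm{kl}(1-\delta,\delta/k_b)}{\mathrm{KL}(\nu_a,\nu_b)}.$$

Keeping only $b\in\{m,m+1\}$ and replacing $k_b$ by $1$ yields the right-hand side of (4), since $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$.

**Proof.** Let $a$ be bad and $b$ good; the other case is symmetric. Define $\nu'$ by giving arm $a$ the law $\nu_b$, and arm $m$ a law $\xi$ of mean less than $\mu_m$. The best set of $\nu'$ is $\{1,\dots,m-1,a\}$.

Let $B$ be the set of arms with law $\nu_b$ in $\nu'$. Then $a\in B$, $m\notin B$ and $|B|\ge k_b$. The events
$$\big\{\hat S=\{1,\dots,m,a\}\setminus\{j\}\big\},\qquad j\in B,$$
are disjoint errors under $\nu'$, and by symmetry they have the same probability. The event with $j=a$ therefore has probability at most $\delta/k_b$ under $\nu'$. It has probability at least $1-\delta$ under $\nu$. Lemma 1 gives
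$$n_a\mathrm{KL}(\nu_a,\nu_b)+n_m\mathrm{KL}(\nu_m,\xi)\ge\mathrm{kl}(1-\delta,\delta/k_b).$$
Let $\mathrm{KL}(\nu_m,\xi)$ tend to zero. ∎

### 2.2 Lower Bound for Exponential Bandit Models

From now on a model is identified with its vector of means. The function $G$ is nondecreasing, homogeneous of degree one and superadditive in its two weights. The following further properties are proved in Appendix A.

**Lemma 3.** *There are constants $c_0,c_1\ge1$ such that the following hold with $\rho=1+c_0\varepsilon\le2$ and $A=c_1\varepsilon^{-2}\ge\rho$.*

*(a) We have $(x-y)^2/c\le d(x,y)\le c(x-y)^2$. If $y$ lies between $x$ and $z$, then $d(x,z)\ge d(x,y)+d(y,z)$. Neither $d(x,y)$ nor $G(x,y;n,n')$ increases when $x$ and $y$ move towards each other.*

*(b) If $x>y$, moving each of $x,y$ within $I$ by at most $\varepsilon(x-y)$ changes $d(x,y)$, $d(y,x)$ and $G(x,y;n,n')$ by factors in $[1/\rho,\rho]$.*

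*(c) If $x>y$, $n\,d(x,y)\ge t$ and $n'd(y,x)\ge t$, then $G(x,y;\rho n,An')\ge t$ and $G(x,y;An,\rho n')\ge t$.*

*(d) Let $t\ge0$. If $n\ge0$ satisfies (1) and (2) with $L-t$ in place of $L$, then $C(\mu,L)\le\sum_an_a+ctH(\mu)$. Moreover, $C(\mu,\kappa L+t)\le\kappa C(\mu,L)+ctH(\mu)$ for $\kappa\ge1$.*

Let $\mathcal N_\varepsilon(\mu)$ be the set of nonincreasing vectors $\mu'\in I^K$ with $|\mu'_a-\mu_a|\le\varepsilon\Delta_a$ for all $a$.

**Theorem 4.** *For every exponential bandit model $\mu$ and every $\delta$-PAC strategy,*
$$\sup_{\mu'\in\mathcal N_\varepsilon(\mu)}\bar T(\mu')\ \ge\ (1-\delta)C(\mu,L)-c\log(1/\varepsilon)R(\mu).\tag{6}$$
*If the good arms and the bad arms each have at most $M$ distinct means, then*
$$\bar T(\mu)\ \ge\ (1-\delta)C(\mu,L)-cH(\mu)\log(4M).\tag{7}$$

**Proof.** We begin with (7), using the inequality $\mathrm{kl}(1-\delta,y)\ge(1-\delta)\log(1/y)-\log2$.

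Fix opposite arms $a,b$. Among the arms on the side of $b$ with depth at most $q_b$, at least $q_b/M$ share the same mean. The divergence from $\mu_a$ to that mean is at most $d(\mu_a,\mu_b)$. Hence (5) gives
$$n_ad(\mu_a,\mu_b)\ge(1-\delta)(L+\log q_b-\log M)-\log2 .$$

Next, let $a\le m<b$ and $z\in[\mu_b,\mu_a]$. We claim that
$$n_ad(\mu_a,z)+n_bd(\mu_b,z)\ge\mathrm{kl}(1-\delta,\delta).$$
If $z\le\mu_{m+1}$, this follows from (5) for the pair $(a,m+1)$. If $z\ge\mu_m$, it follows from (5) for $(b,m)$. Otherwise, move arm $a$ to $z$ and arm $b$ to $z'\in(z,\mu_m)$, apply Lemma 1 to $\{\hat S=\{1,\dots,m\}\}$, and let $z'\downarrow z$.

Thus $n/(1-\delta)$ satisfies (1) and (2) at level $L-\log(4M)$, and Lemma 3(d) gives (7).

For (6), round every gap $\Delta_a$ down to a number of the form $\Delta(1+\varepsilon)^j$ with $j\ge0$ an integer. This leaves $\mu_m$ and $\mu_{m+1}$ unchanged and defines a model $\mu'\in\mathcal N_\varepsilon(\mu)$. It has at most $1+\log(|I|/\Delta)/\log(1+\varepsilon)$ distinct means on each side. Opposite arms have moved towards each other, so $C(\mu',L)\ge C(\mu,L)$. Also $H(\mu')\le4H(\mu)$. Apply (7) to $\mu'$. ∎

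## 3 A Matching Algorithm

We first construct a procedure with risk $\gamma\in(0,1)$ whose duration is controlled on an event of high probability. We then combine independent copies of it. Set
$$\eta=\varepsilon^5,\qquad\Lambda=\log\frac1\gamma+3\log\Big(1+\log\frac1\gamma\Big)+10 .$$

### 3.1 Confidence Intervals and Scores

Let $\hat\mu_{a,n}$ be the mean of the first $n$ observations of arm $a$, projected onto $I$. Define
$$g(n)=\rho\log\frac{2(j+1)(j+2)}\eta\quad\text{for }\rho^j\le n<\rho^{j+1},\qquad J_a(n)=\{y\in I:\ n\,d(\hat\mu_{a,n},y)\le g(n)\}.$$
These intervals depend on neither $K$ nor the risk, so some of them may miss the true mean. The extent of this failure is measured by the independent variables
$$W_a=\frac1\rho\,\sup_{n\ge1}\ \min_{x\in J_a(n)}n\,d(x,\mu_a).$$

**Lemma 5.** *For all $t\ge0$, $\mathbb P(W_a>t)\le\eta e^{-t}$. Moreover, let*
$$h=\log(1/\varepsilon)+\log\log(e^e|I|/\Delta),\qquad s_a=\frac{c_2(h+W_a)}{\varepsilon^2\Delta_a^2}.$$
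*If $c_2$ is large enough, then $s_a\ge1$ and*
$$n(x-\mu_a)^2\le\varepsilon^2\Delta_a^2\max\{n,s_a\}\qquad\text{for all }n\ge1,\ x\in J_a(n).\tag{8}$$

The proof is in Appendix B.

At a given time, let $N_a$ be the current count and $[\ell_a,u_a]=J_a(N_a)$. Let $\hat S$ consist of the $m$ arms with the largest $\hat\mu_{a,N_a}$. Ties are broken by a fixed rule throughout. We form two lists:

- The *upper list* contains the arms of $\hat S$, by increasing $\ell_a$. For these arms, set $z_a=\ell_a$.
- The *lower list* contains the other arms, by decreasing $u_a$. For these arms, set $z_a=u_a$.

Let $r_a\ge1$ be the position of $a$ in its list. For $a,b$ in different lists, set $D_{ab}=d(z_a,z_b)$ if the one in the upper list has the larger $z$, and $D_{ab}=0$ otherwise. The *score* of arm $a$ is
$$\pi_a=\max_{b\text{ in the other list}}\ r_b\exp\big(-N_aD_{ab}/\rho^2\big).\tag{9}$$
The condition $\pi_a\le e^{-\Lambda}$ is an empirical version of (1).

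### 3.2 The Basic Procedure

> **Algorithm 1** (parameters $\varepsilon,\gamma$). Draw each arm once.
>
> **Phase 1.** While $\max_a\pi_a>e^{-\Lambda}$, play the following round, using the lists computed at its start.
>
> 1. Let $a$ maximize $\min\{r_a,\pi_a\}$, and let $p$ be this maximum. Let $b$ attain the maximum in (9) for $a$.
> 2. Draw arm $a$.
> 3. With probability $\varepsilon$, make an *auxiliary draw*. Choose uniformly one of the two lists and one of the four lengths $1,r_a,r_b,\lceil p\rceil$, truncated to the size of the list. Draw an arm chosen uniformly from the prefix of that length.
>
> **Phase 2.** Freeze $\hat S$. Denote the current counts and endpoints by $N^\circ_a$ and $z_a^\circ$. Let $\hat n$ minimize $\sum_an_a$ subject to $n\ge N^\circ$ and
> $$G(z^\circ_a,z^\circ_b;n_a,n_b)\ge\Lambda\qquad(a\in\hat S,\ b\notin\hat S).$$
> Draw each arm $a$ until its count is $\lceil\rho^3\hat n_a\rceil$.
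>
> **Phase 3.** While some $a\in\hat S$ and $b\notin\hat S$ satisfy $G(\ell_a,u_b;N_a,N_b)<\rho\Lambda$, draw both arms of one such pair. Then return $\hat S$.

A score can be large because the arm needs more draws, or because other arms are poorly estimated. In the second case, an auxiliary draw has a constant probability of reaching a poorly estimated arm. This bounds the number of wasted rounds. The cap $r_a$ prevents a well-estimated arm that is temporarily in the wrong list from absorbing the draws.

The next two results are proved in Appendices C and D.

**Proposition 6.** *In every model, the probability that Algorithm 1 stops and returns a wrong set is at most $\gamma$.*

**Proposition 7.** *In every model $\mu$, there is an event $\mathcal V$ with $\mathbb P(\mathcal V^c)\le\varepsilon^2/8$ such that the duration of Algorithm 1 satisfies*
$$\mathbb E[\tau\mathbf 1_{\mathcal V}]\le\rho^8\,C(\mu,\Lambda+\log2)+c\,\varepsilon^{-5}R(\mu).$$

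### 3.3 Sample Complexity

The final strategy is as follows. With probability $(1-\varepsilon)\delta$, return an arbitrary set of $m$ arms without drawing. Otherwise, start independent copies $j=0,1,\dots$ of Algorithm 1, each using its own observations, with risks $\gamma_j=\varepsilon\delta2^{-j-1}$. Assign each successive draw independently to copy $j$ with probability $w_j$, where $w_0=1-\varepsilon$ and $w_j=\varepsilon2^{-j}$ for $j\ge1$. Return the answer of the first copy that stops.

**Theorem 8.** *For all $K$, $m$ and $\delta$, this strategy is $\delta$-PAC. For every exponential bandit model $\mu$ and every labeling of its arms,*
$$\mathbb E_\mu[\tau]\ \le\ (1+c\varepsilon)(1-\delta)\,C(\mu,L)+c\,\varepsilon^{-5}R(\mu).$$

**Proof.** By Proposition 6, the error probability is at most $(1-\varepsilon)\delta+\sum_j\gamma_j=\delta$.

The threshold of copy $j$ satisfies $\Lambda_j+\log2\le(1+\varepsilon)L+c(j+\log(1/\varepsilon))$. Proposition 7 and Lemma 3(d) therefore give
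$$\mathbb E[\tau_j\mathbf 1_{\mathcal V_j}]\le U+cjH(\mu),\qquad\text{where }U=(1+c\varepsilon)C(\mu,L)+c\varepsilon^{-5}R(\mu).$$
Almost surely some $\mathcal V_j$ occurs; consider the first such $j$. Given the runs of all the copies, the expected time needed to assign $\tau_j$ draws to copy $j$ is $\tau_j/w_j$. By independence of the copies, the expected duration of the interleaved run is at most
$$\sum_{j\ge0}\frac{(\varepsilon^2/8)^j}{w_j}\big(U+cjH(\mu)\big)\le(1+c\varepsilon)U+cH(\mu).$$
In particular, the strategy stops almost surely. The interleaved run takes place with probability $1-\delta+\varepsilon\delta\le(1+\varepsilon)(1-\delta)$. ∎

The iterated logarithm in the remainder cannot be removed. It is already necessary for two Gaussian arms at fixed $\delta$ (Farrell, 1964; Jamieson et al., 2014).

## 4 Comparison of the Complexities

Define the local minimax complexity
$$\mathcal T_\varepsilon(\mu,\delta)=\inf_{\delta\text{-PAC}}\ \sup_{\mu'\in\mathcal N_\varepsilon(\mu)}\bar T(\mu').$$

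**Corollary 9.** *Consider a sequence of problems $(K,m,\mu,\delta)$ along which $R(\mu)=o(C(\mu,L))$. If $\varepsilon\to0$ slowly enough that $\varepsilon^{-5}R(\mu)=o(C(\mu,L))$, then*
$$\mathcal T_\varepsilon(\mu,\delta)\sim(1-\delta)\,C(\mu,L).$$
*If the number of distinct means is bounded, the same equivalence holds for $\inf_{\delta\text{-PAC}}\bar T(\mu)$. The hypothesis holds in each of the following cases:*

1. *$\log\log(e^e|I|/\Delta)=o(L)$, with no restriction on $K$ and $m$;*
2. *$\Delta$ is bounded away from zero and $\min\{m,K-m\}/\delta\to\infty$.*

**Proof.** For $\mu'\in\mathcal N_\varepsilon(\mu)$, Lemma 3(b) gives $C(\mu',L)\le\rho C(\mu,L)$, and $R(\mu')\le cR(\mu)$. The equivalences follow from Theorems 4 and 8. In case 1, use $C(\mu,L)\ge LH(\mu)/c$. In case 2, $R(\mu)=O(K)$, while (1) gives $C(\mu,L)\ge K\log(\min\{m,K-m\}/\delta)/c$. ∎

In case 2 one may take $\varepsilon=[\log(\min\{m,K-m\}/\delta)]^{-1/6}$, which requires no knowledge of the means.

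*Small risk.* Taking $z$ to be an endpoint shows that (2) implies $n_ad(\mu_a,\mu_b)\ge L$ for all opposite arms. By Lemma 3(d),
$$T^*(\mu)L\le C(\mu,L)\le T^*(\mu)L+cH(\mu)\log K.$$
We thus recover the characteristic time whenever $\log K=o(L)$.

*Many arms.* Suppose that $\Delta$ is bounded away from zero and $L=o(\log\min\{m,K-m\})$. Since $G(\mu_a,\mu_b;n_a,n_b)\ge\min\{n_a,n_b\}\Delta^2/c$, constraint (1) eventually implies (2). The complexity is then equivalent to
$$(1-\delta)\Bigg[\sum_{a\le m}\ \max_{b>m}\frac{\log((b-m)/\delta)}{d(\mu_a,\mu_b)}+\sum_{b>m}\ \max_{a\le m}\frac{\log((m+1-a)/\delta)}{d(\mu_b,\mu_a)}\Bigg].$$
One-arm divergences of the kind appearing in (4) do not give the right constant in a fixed model as $\delta\to0$, but they do in this regime.

Between these regimes, for instance when $\delta$ is a negative power of $K$, both families of constraints are needed, as (3) shows.

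Finally, the neighborhood in (6) cannot be dispensed with. A strategy tailored to one list of distinct means may save a constant factor at that model.

**Proposition 10.** *There is a sequence of Gaussian problems with $\Delta=1$, $\delta\to0$ and $R(\mu)=o(C(\mu,L))$, together with $\delta$-PAC strategies, such that $\bar T(\mu)\le(1/2+o(1))C(\mu,L)$.*

The proof is in Appendix E.

## 5 Conclusion

For exponential bandit models, the program (1)–(2) gives the first-order local minimax complexity of finding the $m$ best arms, however $\log K$ compares with $\log(1/\delta)$, whenever $R(\mu)$ is negligible. The number of arms affects the constraints on single arms and leaves the constraints on pairs unchanged.

The remainder need not be negligible when $\min\{m,K-m\}/\delta$ stays bounded or when $\Delta$ is extremely small, and we claim no sharp constant there. The dependence on $\varepsilon$ has not been optimized. It would also be of interest to remove the compactness assumption on the means.

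## Appendix A. Proof of Lemma 3

Let $v(r)$ be the variance of the law with mean $r$. It is positive and smooth on $I$, and
$$d(x,y)=\int_x^y\frac{r-x}{v(r)}\,dr.$$

(a) The statements about $d$ follow from this formula. For $G$, project a minimizing $z$ onto the smaller interval. Neither of the two divergences increases.

(b) Let $\phi$ be the affine map sending $x,y$ to their new positions. Its slope $\kappa$ lies in $[1-2\varepsilon,1+2\varepsilon]$, and $|\phi(r)-r|\le\varepsilon|I|$ on $[y,x]$. For $s,t\in[y,x]$,
$$d(\phi(s),\phi(t))=\kappa^2\int_s^t\frac{r-s}{v(\phi(r))}\,dr.$$
Since $\log v$ is Lipschitz on $I$, this is within a factor $1+c_0\varepsilon$ of $d(s,t)$. All three claims follow.

(c) Let $z\in[y,x]$. If $z-y\le\varepsilon(x-y)$, then $\rho\,d(x,z)\ge d(x,y)$ by (b). Otherwise $A\,d(y,z)\ge d(y,x)$ by (a), for $c_1$ large enough. This proves the first inequality, and the second is symmetric.

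(d) For opposite arms, $d(\mu_a,\mu_b)\ge\Delta_a^2/c$. For $a\le m<b$, any $z$ is at distance at least $\Delta_a/2$ from $\mu_a$ or at least $\Delta_b/2$ from $\mu_b$, according to its position relative to $(\mu_m+\mu_{m+1})/2$. Hence $G(\mu_a,\mu_b;\Delta_a^{-2},\Delta_b^{-2})\ge1/c$.

Adding $ct\Delta_a^{-2}$ to each $n_a$ therefore raises every left-hand side of (1) and (2) by at least $t$. This gives the first claim. For the second, first multiply an optimal vector by $\kappa$. ∎

## Appendix B. Proof of Lemma 5

Fix $j\ge0$, and let $g_j$ be the value of $g$ on $[\rho^j,\rho^{j+1})$. Suppose that for some $n$ in this block the left endpoint $\ell$ of $J_a(n)$ satisfies $\ell>\mu_a$ and $n\,d(\ell,\mu_a)>\rho t$. Since $\ell>\min I$, we have $n\,d(\hat\mu_{a,n},\ell)=g_j$. Lemma 3(a) then gives $n\,d(\hat\mu_{a,n},\mu_a)>g_j+\rho t$.

The unprojected sample mean therefore exceeds the deterministic point $x_j\in I$, $x_j>\mu_a$, defined by $\rho^{j+1}d(x_j,\mu_a)=g_j+\rho t$. (If there is no such point, the event is empty.) The likelihood ratio of mean $x_j$ against mean $\mu_a$ is then at least
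$$\exp(n\,d(x_j,\mu_a))\ge\exp(g_j/\rho+t).$$
By the maximal inequality for nonnegative martingales, this has probability at most $\eta e^{-t}/(2(j+1)(j+2))$. Summing over $j$ and over the two directions proves the tail bound.

By Lemma 3(a), the interval $J_a(n)$ has length at most $c\sqrt{g(n)/n}$ and lies at distance at most $c\sqrt{W_a/n}$ from $\mu_a$. Also $g(n)\le c(\log(1/\varepsilon)+\log\log(e^en))$. Put $y=\max\{1,n/s_a\}$, so that $n\le ys_a$. For $x\in J_a(n)$ we obtain
$$n(x-\mu_a)^2\le c\,(g(n)+W_a)\le c\,(\log y+\log c_2+h+W_a),$$
where $c$ does not depend on $c_2$. For $c_2$ large, the last expression is at most $y\,c_2(h+W_a)$, which is (8). Taking $c_2\ge|I|^2$ ensures $s_a\ge1$. ∎

## Appendix C. Proof of Proposition 6

Put $\theta=(\mu_m+\mu_{m+1})/2$. An arm is *reliable* if $W_a=0$, that is, if all its intervals contain its mean. On either side (good or bad), a depth $q$ is *regular* if at least $q/2$ of the arms of depth at most $q$ are reliable. By independence,
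$$\mathbb P(q\text{ is not regular})\le2^q\eta^{q/2}.\tag{10}$$
Every statement below about bad arms in $\hat S$ has a mirror image for good arms outside $\hat S$.

**Lemma 11.** *Suppose that, at some time in Phase 1, $\hat S$ contains no reliable bad arm. Then every bad arm $a\in\hat S$ of regular depth satisfies*
$$\pi_a\ge\tfrac12\,q_a\,e^{-W_a/\rho}.$$

**Proof.** At least $\lceil q_a/2\rceil$ reliable bad arms have mean at least $\mu_a$. They are all in the lower list, and their upper endpoints are at least $\mu_a$. So the arm $b$ at position $\lceil q_a/2\rceil$ of that list has $u_b\ge\mu_a$. Either $D_{ab}=0$, or $\ell_a>u_b\ge\mu_a$ and $N_aD_{ab}\le N_ad(\ell_a,\mu_a)\le\rho W_a$. Use this $b$ in (9). ∎

Let $q_0=\lceil\Lambda\rceil$, and consider the following events.

- **(E1)** On both sides, every depth larger than $q_0$ is regular.
- **(E2)** Every arm with $q_a>q_0$ satisfies $W_a<\rho(\Lambda+\log(q_a/2))$.
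- **(E3)** All opposite arms with $q_a,q_b\le q_0$ satisfy $W_a+W_b<\Lambda$.

By (10), and since $2\sqrt\eta\le1/e$, (E1) fails with probability at most $2e^{-\Lambda}$. By Lemma 5, (E2) fails with probability at most
$$2\eta e^{-\Lambda}\sum_{q>q_0}(2/q)^\rho\le4\eta e^{-\Lambda}/\varepsilon\le e^{-\Lambda}.$$
Each $W_a$ is stochastically dominated by a standard exponential variable, so (E3) fails with probability at most $q_0^2(1+\Lambda)e^{-\Lambda}$. Since $1+\Lambda\le11(1+\log(1/\gamma))$, the total is at most $(3+(1+\Lambda)^3)e^{-\Lambda}\le\gamma$.

Assume that all three events hold and that the algorithm returns a wrong set. At the end of Phase 1 all scores are less than one, so $\min_{a\in\hat S}\ell_a>\max_{b\notin\hat S}u_b$. Either the minimum exceeds $\theta$ or the maximum is below $\theta$. By symmetry assume the former. Then $\hat S$ contains no reliable bad arm.

Take a bad arm $a\in\hat S$. If $q_a>q_0$, then Lemma 11, (E1) and (E2) give $\pi_a>e^{-\Lambda}$ at the end of Phase 1, which is impossible. Thus $q_a\le q_0$, and (E3) implies $W_a<\Lambda$.

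Let $b$ be any good arm outside $\hat S$. At the end of Phase 3, we have $\ell_a>u_b$. Let $z$ be the projection of $\theta$ onto $[u_b,\ell_a]$. Either $z=\ell_a$ or $\mu_a<\theta\le z<\ell_a$, and in both cases $N_ad(\ell_a,z)\le\rho W_a$. Likewise $N_bd(u_b,z)\le\rho W_b$. The stopping condition gives
$$W_a+W_b\ge\Lambda.\tag{11}$$

In particular $W_b>0$, so no reliable good arm lies outside $\hat S$. The mirror image of Lemma 11, applied at the end of Phase 1 together with (E1) and (E2), now gives $q_b\le q_0$. Then (11) contradicts (E3). ∎

## Appendix D. Proof of Proposition 7

### D.1 The Event $\mathcal V$

Let $\mathcal V$ be the event that the following hold on both sides.

- **(V1)** Every depth is regular. In particular, arms $m$ and $m+1$ are reliable.
- **(V2)** For every integer $k\ge1$, fewer than $k/2$ unreliable arms satisfy $q_ae^{-W_a/\rho}<8k$.

The count $Y_k$ in (V2) is a sum of independent indicators. By Lemma 5,
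$$\mathbb EY_k\le\eta\sum_{q\ge1}\min\{1,(8k/q)^\rho\}\le16k\eta/\varepsilon .$$
With $j=\lceil k/2\rceil$, we get $\mathbb P(Y_k\ge j)\le(\mathbb EY_k)^j/j!\le(32e\eta/\varepsilon)^j$. Summing these bounds and those in (10) gives $\mathbb P(\mathcal V^c)\le c\varepsilon^{5/2}\le\varepsilon^2/8$.

At any time in Phase 1, let $k$ be the number of bad arms in $\hat S$. It is also the number of good arms outside $\hat S$.

**Lemma 12.** *On $\mathcal V$, if $k\ge1$ and $\ell_a>\theta$ for all $a\in\hat S$, then more than $k/2$ of the bad arms in $\hat S$ have score at least $4k$.*

**Proof.** All the bad arms in $\hat S$ are unreliable. Apply Lemma 11, (V1) and (V2). ∎

At the end of Phase 1, the endpoint condition of this lemma or of its mirror image holds, and all scores are less than one. Hence on $\mathcal V$ the frozen set $\hat S$ is correct.

From now on we condition on the infinite sequences of observations of all the arms, and assume that they belong to $\mathcal V$. We write $\mathbb E'$ for expectation over the remaining randomization. The numbers $s_a$ are then fixed, and we put $\Sigma=\sum_as_a\ge K$.

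An arm is *settled* if $N_a\ge s_a$. By (8), its interval is then contained in $[\mu_a-\varepsilon\Delta_a,\mu_a+\varepsilon\Delta_a]$, and so lies strictly on the same side of $\theta$ as $\mu_a$. Since $\max\{\Delta_a,\Delta_b\}\le|\mu_a-\mu_b|$ for opposite arms, Lemma 3(b) applies to the endpoints of settled opposite arms.

Let $n^*$ attain $C^*=C(\mu,\Lambda+\log2)$.

### D.2 Phase 1

A round is *rich* if, at its start, at least one eighth of the arms in one of its eight prefixes are unsettled.

**Lemma 13.** *In a round that is not rich, the arm $a$ selected in step 1 satisfies*
$$N_a<F_a:=\max\{s_a,\rho^3n_a^*\}.$$

**Proof.** We first show that $p\ge4k$, and may assume $k\ge1$. Either all estimates in $\hat S$ are at least $\theta$, or all estimates outside $\hat S$ are at most $\theta$. By symmetry assume the former. The bad arms in $\hat S$ are then unsettled.

The first arm of the upper list is settled, because the round is not rich. Its interval contains a point at least $\theta$, and so lies above $\theta$. Thus every lower endpoint in $\hat S$ exceeds $\theta$. By Lemma 12, more than $k/2$ unsettled arms of the upper list have score at least $4k$. If $p<4k$, the definition of $p$ forces all these arms to have position at most $p$. They then fill more than one eighth of the prefix of length $\lceil p\rceil\le4k$, a contradiction. Hence $p\ge4k$.

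It follows that $r_a\ge p\ge4k$ and $r_b\ge\pi_a\ge p\ge4k$. If $a$ is unsettled, there is nothing to prove. Suppose that it is settled and, by a new use of symmetry, that $a\in\hat S$.

If $a$ were bad, the first $r_a$ arms of the upper list would all have lower endpoints below $\theta$. Each would be bad or unsettled. At most $k\le r_a/4$ are bad, so the round would be rich. Hence $a$ is good.

Among the first $r_b$ arms of the lower list, at most $r_b/4$ are good and fewer than $r_b/8$ are unsettled. At least $r_b/2$ are therefore bad and settled. One of these, $b'$, has depth $q_{b'}\ge r_b/2$. Since $u_b\le u_{b'}<\theta<\ell_a$,
$$D_{ab}\ge d(\ell_a,u_{b'})\ge d(\mu_a,\mu_{b'})/\rho .$$
Phase 1 has not ended, so $\pi_a\ge p>e^{-\Lambda}$. Consequently,
$$N_a<\frac{\rho^2(\Lambda+\log r_b)}{D_{ab}}\le\rho^3\,\frac{\Lambda+\log2+\log q_{b'}}{d(\mu_a,\mu_{b'})}\le\rho^3n_a^*.\qquad∎$$

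Let $Q$ be the number of rich rounds and $X$ the number of auxiliary draws. In a rich round, with conditional probability at least $\varepsilon/64$, an auxiliary draw reaches an arm that was unsettled at the start of the round. This can happen in at most $\Sigma$ rounds, so $\mathbb E'Q\le64\Sigma/\varepsilon$.

By Lemma 13, arm $a$ is selected in at most $F_a$ rounds that are not rich. Thus Phase 1 ends almost surely, and $\mathbb E'X\le\varepsilon(\sum_aF_a+\mathbb E'Q)$. Since $n_a^*\le F_a$, we also have
$$\sum_a\max\{N_a^\circ,n_a^*\}\le K+\sum_aF_a+Q+X .$$
Therefore
$$\mathbb E'\sum_a\max\{N_a^\circ,n_a^*\}\le\rho^4C^*+c\Sigma/\varepsilon.\tag{12}$$

### D.3 Phase 2

Let $B$ be the set of arms that are unsettled at the end of Phase 1. The exit condition of that phase gives
$$N_a^\circ\,d(z_a^\circ,z_b^\circ)\ge\rho^2\Lambda\qquad\text{for all opposite }a,b.\tag{13}$$
Consider the vector
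$$n_a=\rho\max\{N_a^\circ,n_a^*\}\quad(a\notin B),\qquad n_a=AN_a^\circ\quad(a\in B).$$
It is feasible for the program of Phase 2. For a pair with no arm in $B$, this follows from (2) for $n^*$ and Lemma 3(b). For any other pair, it follows from (13) and Lemma 3(c). As $N_a^\circ<s_a$ on $B$,
$$\sum_a\hat n_a\le\rho\sum_a\max\{N_a^\circ,n_a^*\}+A\Sigma.\tag{14}$$

### D.4 Phase 3

Let $a$ be good. Arm $m+1$ is reliable, so $\mu_{m+1}\le z^\circ_{m+1}<z_a^\circ$. Thus (13) gives $N_a^\circ d(z_a^\circ,\mu_{m+1})\ge\rho^2\Lambda$.

If $a\notin B$, Lemma 3(b) yields $N_a^\circ d(\mu_a,\mu_{m+1})\ge\Lambda$. If $a\in B$, then (8) yields
$$\Lambda\le cN_a^\circ\big((z_a^\circ-\mu_a)^2+\Delta_a^2\big)\le c\,s_a\Delta_a^2 .$$
The same reasoning applies to bad arms. Set $t_a=\rho^2N_a^\circ$ for $a\notin B$ and $t_a=c_3s_a$ for $a\in B$, with $c_3\ge1$ large enough. We obtain
$$t_a\,d(\mu_a,\mu_b)\ge\rho^2\Lambda\qquad\text{for all opposite }a,b.\tag{15}$$

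Suppose that during Phase 3 a pair $a\le m<b$ has $N_a\ge c_3As_a$ and $N_b\ge c_3As_b$. We claim that
$$G(\mu_a,\mu_b;N_a,N_b)\ge\rho^2\Lambda .$$
If neither arm is in $B$, this follows from $N\ge\rho^3\hat n$, the constraint of Phase 2 and Lemma 3(b). Otherwise, each arm $i$ of the pair has $N_i\ge\rho t_i$, and one of them has $N_i\ge At_i$. The claim then follows from (15) and Lemma 3(c).

Both arms are currently settled, so Lemma 3(b) gives $G(\ell_a,u_b;N_a,N_b)\ge\rho\Lambda$, and this pair is not selected. Every step of Phase 3 therefore draws an arm with $N_a<c_3As_a$. The phase uses at most $2c_3A\Sigma$ draws.

Combining this with (12) and (14),
$$\mathbb E'\tau\le\rho^3\,\mathbb E'\sum_a\hat n_a+K+2c_3A\Sigma\le\rho^8C^*+c\,\varepsilon^{-2}\Sigma\qquad\text{on }\mathcal V.$$
Finally, Lemma 5 gives $\mathbb E\Sigma\le c\varepsilon^{-2}hH(\mu)\le c\varepsilon^{-3}R(\mu)$. ∎

## Appendix E. Proof of Proposition 10

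Take unit-variance Gaussian arms with $I=[0,2]$. Let $m\to\infty$, $K=2^m$ and $\delta=1/m$. Set $\mu_a=1+(m-a)/m^2$ for $a\le m$, and $\mu_a=0$ otherwise. Then $R(\mu)=O(K)$ and $C(\mu,L)=O(K\log m)$. Constraint (1) with $b=1$ gives
$$C(\mu,L)\ge(4-o(1))K\log m.$$

Let $w=1/(3m^2)$ and $\alpha=1/(m\log m)$. The $m$ *cells* $[\mu_a-w,\mu_a+w]$, $a\le m$, are disjoint. Consider the following strategy.

1. Draw each arm until the log-likelihood ratio of mean $0$ against mean $1-w$ leaves $(-2\log K,\log(1/\alpha))$. Discard the arm if it exits above, and retain it otherwise.
2. If exactly $m$ arms are retained, use $O(m^5\log m)$ fresh draws to estimate all their means within $w/2$, with total failure probability at most $\alpha$. If the estimates can be matched one-to-one with $\mu_1,\dots,\mu_m$ within $w/2$, return these arms.
3. Otherwise, run the strategy of Theorem 8 with risk $\delta/2$ and $\varepsilon=\varepsilon_0$.

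By the maximal inequality for nonnegative supermartingales, an arm of mean at least $1-w$ is discarded with probability at most $\alpha$. Likewise, an arm of mean $0$ is retained with probability at most $K^{-2}$.

Consider an arbitrary model. Suppose that the estimates in step 2 are accurate and that this step returns a wrong set. Then there is exactly one retained arm in each cell, and the model has at least $m+1$ arms of mean at least $1-w$. In such a model we can fix in advance, among these arms, either one that lies in no cell or two that lie in the same cell. One of the fixed arms must have been discarded, which has probability at most $2\alpha$. The total risk is thus at most $3\alpha+\delta/2\le\delta$ for large $m$.

Under $\mu$, Wald's identity shows that in step 1 each bad arm needs at most $(2+o(1))\log m$ draws on average, and each good arm needs $O(\log K)$. Step 2 uses $o(K)$ draws. Step 3 is reached with probability at most $(m+1)\alpha+1/K=o(1)$, and then costs $O(K\log m)$ on average. Hence $\bar T(\mu)\le(2+o(1))K\log m$. ∎
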